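\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Comparing Parabolas Simplifies the Analysis of\\ Accelerated Block Gauss-Seidel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu et al.~\cite{tu17} proved that block Gauss-Seidel with momentum converges at
the rate $1-\sqrt{\mu/\nu}$ under a general sampling distribution, where $\mu$
and $\nu$ come from the first two moments of the random update. We give a
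simpler proof of this theorem and of the structural theorem for strongly convex
functions behind it. When the minimizer is replaced by a variable, the required
Lyapunov inequality becomes a comparison of two parabolas that differ by a
constant. It can therefore be checked at any one point, and there is a point at
which it follows at once from the hypotheses. The distance to the minimizer is
never expanded, so there are no cross terms to cancel. The algorithm and the
constants are unchanged, and the Lipschitz assumption on the gradient is not
needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Randomized block Gauss-Seidel solves a positive definite system $Ax=b$ by
repeatedly drawing a block of coordinates and solving for those coordinates
exactly. It reaches error $\varepsilon$ in $O(\mu^{-1}\log(1/\varepsilon))$
iterations, where $\mu$ depends on $A$ and on how the blocks are
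drawn~\cite{gower15}.

Tu, Venkataraman, Wilson, Gittens, Jordan and Recht~\cite{tu17} showed that
momentum lowers this count to $O(\sqrt{\nu/\mu}\,\log(1/\varepsilon))$, for a
second parameter $\nu\le 1/\mu$, even when the blocks do not come from a fixed
partition. They deduce this from a structural theorem, which says that a
Lyapunov function contracts in expectation at each step. Its proof is a
computation of sixteen steps. For linear systems there is a shorter argument, in
Gower et al.~\cite{gower18}. Both proofs expand the squared distance from an
iterate to the minimizer $x_*$, estimate the resulting terms, and check that the
unwanted ones cancel.

Our contribution is a proof without this expansion. We replace $x_*$ by a free
variable $u$, and $f(x_*)$ by the lower bound on $f(u)$ that strong convexity
provides. The two sides of the desired inequality then have the same gradient in
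$u$, so we may choose $u$ as we please. We choose the point from which the
momentum iterate takes its random step. There, one side is at most the objective
value at the current query point, and the other side is at least that value.

This proves the most general form of the theorem in~\cite{tu17}, from which the
Gauss-Seidel and Kaczmarz rates follow by substitution. To make the account of
accelerated Gauss-Seidel complete, we also include short proofs of the
accompanying lower bound and of the estimate of $\nu$ for random coordinates. No
result from the literature is used in any proof.

\section{Background}
\label{sec:background}

For a positive definite matrix $M$ we write $\norm{x}_M^2=x^\T Mx$. For any
matrix $M$, we write $M^\dag$ for its pseudo-inverse and $P_M$ for the
orthogonal projector onto its range.

\subsection{Randomized block Gauss-Seidel and its acceleration}

A block is described by a random matrix $S\in\R^{n\times p}$, for instance $p$
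columns of the identity. Minimizing $f(x)=\frac12x^\T Ax-b^\T x$ along the range
of $S$ gives the step $x\mapsto x-H\nabla f(x)$ with
$H=S(S^\T AS)^\dag S^\T$.

The framework of~\cite{tu17} allows more general $H$ and $f$. Let
$(H,\Gamma,\gamma)$ be a random triple, consisting of an $n\times n$ positive
semi-definite matrix and two positive numbers, such that $G=\E[H/\gamma]$ exists
and is positive definite. Let $f:\R^n\to\R$ be differentiable, and suppose that
for some $\mu>0$,
\begin{align}
 f(u)\ge f(x)+\ip{\nabla f(x)}{u-x}+\frac\mu2\norm{u-x}_{G^{-1}}^2
 \qquad\text{for all }u,x\in\R^n. \label{eq:sc}
\end{align}
Let $x_*$ be the minimizer of $f$, and let $f_*=f(x_*)$. Given starting points
$y_0,z_0$, a parameter $\tau$, and independent copies $(H_k,\Gamma_k,\gamma_k)$
of the triple, the accelerated method is
\begin{subequations}
\label{eq:acc}
\begin{align}
 x_{k+1}&=\frac{y_k+\tau z_k}{1+\tau}, \label{eq:x}\\
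 y_{k+1}&=x_{k+1}-\frac1{\Gamma_k}H_k\nabla f(x_{k+1}), \label{eq:y}\\
 z_{k+1}&=(1-\tau)z_k+\tau x_{k+1}-\frac{\tau}{\mu\gamma_k}H_k\nabla f(x_{k+1}).
 \label{eq:z}
\end{align}
\end{subequations}
Its progress is measured by the Lyapunov function
\begin{align*}
 V_k=f(y_k)-f_*+\frac\mu2\norm{z_k-x_*}_{G^{-1}}^2 .
\end{align*}
We write $\E_k$ for expectation given the triples with indices $0,\dots,k-1$.

\subsection{Existing proofs of the accelerated rate}
\label{sec:background:proofs}

The shortest earlier route to such rates that we know is the one taken, with
variations, in~\cite{nesterov12,liu16,nesterov17,gower18}. Abbreviate
$x=x_{k+1}$, $g=\nabla f(x)$ and $w=(1-\tau)z_k+\tau x$. Besides charging the
second moment of the random step to the decrease in $f$, that route has four
steps.
\begin{enumerate}
 \item Expand $\norm{z_{k+1}-x_*}_{G^{-1}}^2$ into three terms.
 \item Bound the term $\norm{w-x_*}_{G^{-1}}^2$ using convexity of the squared
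 norm.
 \item Split the cross term $\ip{g}{w-x_*}$ into multiples of $\ip{g}{x-x_*}$
 and $\ip{g}{x-y_k}$, each of which is then compared with values of $f$.
 \item Collect coefficients, so that the multiples of $f(x)$ and of
 $\norm{x-x_*}_{G^{-1}}^2$ cancel.
\end{enumerate}
Our proof keeps the second moment estimate and the lower bounds on $f$ given by
\eqref{eq:sc}. In place of the expansion, the norm inequality, the splitting and
the cancellation, it differentiates once.

\section{Results}
\label{sec:results}

This section gives the statements and the idea. The complete proofs are in
Appendices~\ref{app:convergence} and~\ref{app:coordinates}.

\subsection{A one-point analysis of accelerated Gauss-Seidel and Kaczmarz}
\label{sec:results:convergence}

We begin with the structural theorem.

\begin{theorem}[{cf.\ \cite[Theorem A.3.1]{tu17}}]
\label{thm:main}
Let $f$ satisfy \eqref{eq:sc}, and let $\nu>0$ and $0<\tau\le1$. Assume that
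\begin{align}
 \E[\gamma^{-2}HG^{-1}H]&\preccurlyeq\nu\,\E[\gamma^{-2}H], \label{eq:moment}\\
 \frac{\tau^2\nu}{\mu\gamma^2}&\le\frac1\Gamma\quad\text{almost surely},
 \label{eq:tau}
\end{align}
and that for each $x\in\R^n$, with $g=\nabla f(x)$,
\begin{align}
 f\Big(x-\frac1\Gamma Hg\Big)\le f(x)-\frac{g^\T Hg}{2\Gamma}
 \quad\text{almost surely}. \label{eq:descent}
\end{align}
Then the iterates \eqref{eq:acc} satisfy $\E_k[V_{k+1}]\le(1-\tau)V_k$ for all
$k\ge0$.
\end{theorem}

In~\cite{tu17} it is also assumed that $\nabla f$ is $L$-Lipschitz with respect
to $\norm{\cdot}_{G^{-1}}$ and that $\tau\le\sqrt{\mu/L}$. Since $\mu\le L$,
these assumptions imply $\tau\le1$, so Theorem~\ref{thm:main} contains the
original statement.

The proof uses the parabola
$\phi_k(u)=f(y_k)+\frac\mu2\norm{u-z_k}_{G^{-1}}^2$, for which
$V_k=\phi_k(x_*)-f_*$, and the parabola $q(u)$ on the right of \eqref{eq:sc} at
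$x=x_{k+1}$. Each line of \eqref{eq:acc} has its own job. The update of $z$
makes $\E_k[\phi_{k+1}]$ and $(1-\tau)\phi_k+\tau q$ differ by a constant. The
update of $y$ and the choice of $x$ give, respectively, the two inequalities
\begin{align*}
 \E_k[\phi_{k+1}(w)]\;\le\;f(x_{k+1})\;\le\;(1-\tau)\phi_k(w)+\tau q(w)
\end{align*}
at the point $w=(1-\tau)z_k+\tau x_{k+1}$. The first parabola therefore lies
below the second everywhere, and in particular at $x_*$.

Without the weights $\Gamma$ and $\gamma$, the theorem takes the following form.

\begin{corollary}[{cf.\ \cite[Theorem 3.4]{tu17}}]
\label{cor:unweighted}
Let $\Gamma=\gamma=1$. Assume \eqref{eq:descent}, and assume \eqref{eq:sc} with
$\mu\le1$ (which is automatic if $\nabla f$ is $1$-Lipschitz with respect to
$\norm{\cdot}_{G^{-1}}$). Let $\tau=\sqrt{\mu/\nu}$, where
\begin{align}
 \nu=\lambda_{\max}\big(\E[(G^{-1/2}HG^{-1/2})^2]\big)<\infty. \label{eq:nu}
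\end{align}
Then $\E[V_k]\le(1-\tau)^kV_0$ for all $k\ge0$.
\end{corollary}

\subsubsection{Accelerated Gauss-Seidel}

Algorithm~1 of~\cite{tu17} is the recurrence \eqref{eq:acc} with
$\Gamma=\gamma=1$, $y_0=z_0=x_0$, $\nabla f(x)=Ax-b$ and
$H=S(S^\T AS)^\dag S^\T$.

\begin{theorem}[{\cite[Theorem 3.5]{tu17}}]
\label{thm:gs}
Let $A$ be positive definite and let $Ax_*=b$. Let $S\in\R^{n\times p}$ have any
distribution for which $\mu=\lambda_{\min}(\E[P_{A^{1/2}S}])$ is positive. Define
$\nu$ by \eqref{eq:nu} and let $\tau=\sqrt{\mu/\nu}$. Then accelerated
Gauss-Seidel satisfies, for all $k\ge0$,
\begin{align*}
 \E[\norm{y_k-x_*}_A]\le\sqrt2\,(1-\tau)^{k/2}\norm{x_0-x_*}_A .
\end{align*}
\end{theorem}

The exponent is correct up to a factor of two. Proposition~3.6 of~\cite{tu17}
gives such a lower bound for the sum of the errors of $y_k$ and $z_k$, with $y_0$
and $z_0$ chosen separately. The bound holds for $y_k$ alone, with the
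algorithm's own initialization.

\begin{proposition}
\label{prop:lower}
In Theorem~\ref{thm:gs}, there is a point $x_0\ne x_*$ such that
$\E[\norm{y_k-x_*}_A]\ge(1-\tau)^k\norm{x_0-x_*}_A$ for all $k\ge0$.
\end{proposition}

\subsubsection{Accelerated Kaczmarz}

Now let $A\in\R^{m\times n}$ have full column rank, and let $b=Ax_*$.
Accelerated Kaczmarz is \eqref{eq:acc} with $\Gamma=\gamma=1$, $y_0=z_0=x_0$,
$f(x)=\frac12\norm{x-x_*}_2^2$ and $H=P_{A^\T S}$. It can be run without knowing
$x_*$, because $H\nabla f(x)=(S^\T A)^\dag S^\T(Ax-b)$.

\begin{theorem}[{\cite[Theorem 3.7]{tu17}}]
\label{thm:rk}
Let $S\in\R^{m\times p}$ have any distribution for which
$\mu=\lambda_{\min}(\E[P_{A^\T S}])$ is positive. Define $\nu$ by \eqref{eq:nu}
and let $\tau=\sqrt{\mu/\nu}$. Then accelerated Kaczmarz satisfies, for all
$k\ge0$,
\begin{align*}
 \E[\norm{y_k-x_*}_2]\le\sqrt2\,(1-\tau)^{k/2}\norm{x_0-x_*}_2 .
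\end{align*}
\end{theorem}

\subsection{Specializing to random coordinate sampling}
\label{sec:results:coordinates}

For uniformly random blocks, the parameter $\nu$ in Theorem~\ref{thm:gs} is
controlled by the conditioning of the principal submatrices $A_J$.

\begin{lemma}[{\cite[Lemma 3.8]{tu17}}]
\label{lem:nu}
Let $A$ be positive definite, let $1<p<n$, and let $S$ select a uniformly random
set of $p$ coordinates. Then
\begin{align*}
 \frac np\le\nu\le\frac np\big(\beta+(1-\beta)\kappa\big),
 \qquad\text{where}\quad
 \beta=\frac{p-1}{n-1},\quad
 \kappa=\max_{|J|=p}\frac{\max_{i\in J}A_{ii}}{\lambda_{\min}(A_J)} .
\end{align*}
\end{lemma}

\section{Related Work}
\label{sec:related}

Two bodies of work bear on our proof: (a) analyses that track the distance to
the minimizer, and (b) analyses that maintain a quadratic model of the
objective.

Nesterov~\cite{nesterov12} analyzed accelerated randomized coordinate descent by
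the first method, and Liu and Wright~\cite{liu16} adapted the argument to
Kaczmarz. The version of Nesterov and Stich~\cite{nesterov17} is the closest to
ours. The point $w$ and the identity $x_{k+1}=(1-\tau)y_k+\tau w$ appear there,
and serve to split the cross term in step~3 of
Section~\ref{sec:background:proofs}. Gower et al.~\cite{gower18}, extending work
of Richt\'arik and Tak\'a\v{c}, treat arbitrary sketches of a linear system by
the three-term expansion, and Derezi\'nski et al.~\cite{derezinski25} follow
their proof for regularized and inexact projections. Allen-Zhu et
al.~\cite{allenzhu16} and Hanzely and Richt\'arik~\cite{hanzely19} instead
combine a descent lemma with a mirror descent lemma. Recently, Omiya et
al.~\cite{omiya26} studied a recurrence of the form \eqref{eq:acc} for random
subspace gradients. The function $V_k$ comes to~\cite{tu17} from Wilson et
al.~\cite{wilson16}; see Bansal and Gupta~\cite{bansal17} for an exposition of
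such potentials. The coordinate descent analyses need no separate global
Lipschitz constant, so its absence from Theorem~\ref{thm:main} is to be
expected.

Forming the average $(1-\tau)\phi_k+\tau q$ is the idea of Nesterov's estimate
sequences~\cite[Section~2.2]{nesterov04}, which Lee and Sidford~\cite{lee13}
extended to random updates. It is also the basis of the quadratic averaging
method of Drusvyatskiy et al.~\cite{drusvyatskiy16}. That the update of $z$
tracks the center of the averaged parabola is well known from these works. They
go on to derive a formula for its minimum value (see
e.g.~\cite[Lemma~3]{lee13}) and then to estimate that formula, which is where
their algebra lies. Passing a convex combination through the tangent plane of
$f$, as we do in our last line, is familiar from Tseng~\cite{tseng08}.

Thus the Lyapunov function, the averaged parabola and the point $w$ are all
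inherited. The step we have not seen elsewhere is to compare the two parabolas
at $w$. Working at $x_*$ requires the expansion in (a), and working at the
vertex requires the formula in (b). Working at $w$ requires neither.

\section{Conclusion}
\label{sec:conclusion}

We derived the accelerated rates for block Gauss-Seidel and Kaczmarz, and the
structural theorem behind them, by comparing two parabolas at one point. The
proof uses only two facts about the random step: the mean of $z_{k+1}$, and the
inequality
$\E_k[f(y_{k+1})+\frac\mu2\norm{z_{k+1}-w}_{G^{-1}}^2]\le f(x_{k+1})$. It
therefore applies to any other rule for $y_{k+1}$ that preserves this
inequality. It does not cover schemes that reshuffle the coordinates once per
epoch, since their steps are conditionally biased and the two parabolas no
longer differ by a constant. It would be interesting to know whether a similar
comparison can be made over a whole epoch.

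\clearpage
\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Preliminaries}

\paragraph{Conditioning.}
The vectors $y_k$, $z_k$ and $x_{k+1}$ depend only on the triples with indices
below $k$. Hence $\E_k$ treats them as constants and averages over one fresh copy
of $(H,\Gamma,\gamma)$.

\paragraph{Integrability.}
As in~\cite{tu17}, the expectations in \eqref{eq:moment} are understood to be
finite, so $z_{k+1}$ has a finite second moment under $\E_k$. Also
$f_*\le f(y_{k+1})\le f(x_{k+1})$ by \eqref{eq:descent}. The function
$\phi_{k+1}(u)$ is therefore a quadratic polynomial in $u$ with integrable
coefficients, and its gradient commutes with $\E_k$.

\section{Proofs for Convergence Results (Section~\ref{sec:results:convergence})}
\label{app:convergence}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $x=x_{k+1}$, $g=\nabla f(x)$ and $w=(1-\tau)z_k+\tau x$, and define
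\begin{align*}
 \ell(u)=f(x)+\ip{g}{u-x},\qquad
 q(u)=\ell(u)+\frac\mu2\norm{u-x}_{G^{-1}}^2,\qquad
 \phi_j(u)=f(y_j)+\frac\mu2\norm{u-z_j}_{G^{-1}}^2 .
\end{align*}
By \eqref{eq:sc}, $\ell\le q\le f$. It suffices to show that
\begin{align}
 \E_k[\phi_{k+1}(u)]\le(1-\tau)\phi_k(u)+\tau q(u)
 \qquad\text{for all }u, \label{eq:parabolas}
\end{align}
since the theorem follows on taking $u=x_*$, using $q(x_*)\le f_*$, and
subtracting $f_*$.

By \eqref{eq:z}, $\E_k[z_{k+1}]=w-\frac\tau\mu Gg$, so both sides of
\eqref{eq:parabolas} have gradient $\mu G^{-1}(u-w)+\tau g$. They therefore
differ by a constant, and we need only check \eqref{eq:parabolas} at $u=w$.

There the left side is at most $f(x)$, because
\begin{align*}
 \frac\mu2\,\E_k\big[\norm{w-z_{k+1}}_{G^{-1}}^2\big]
 =\frac{\tau^2}{2\mu}\,\E_k\Big[\frac{g^\T H_kG^{-1}H_kg}{\gamma_k^2}\Big]
 \overset{\eqref{eq:moment},\,\eqref{eq:tau}}{\le}
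 \E_k\Big[\frac{g^\T H_kg}{2\Gamma_k}\Big]
 \overset{\eqref{eq:descent}}{\le}
 f(x)-\E_k[f(y_{k+1})] .
\end{align*}
The right side is at least $f(x)$. Indeed, \eqref{eq:x} gives
$\tau(w-x)=(1-\tau)\tau(z_k-x)=(1-\tau)(x-y_k)$, that is,
$x=(1-\tau)y_k+\tau w$. Since $\phi_k(w)\ge f(y_k)\ge\ell(y_k)$ and $\ell$ is
affine,
\begin{align*}
 (1-\tau)\phi_k(w)+\tau q(w)\ge(1-\tau)\ell(y_k)+\tau\ell(w)=\ell(x)=f(x).
 \tag*{$\square$}
\end{align*}

\subsection{Proof of Corollary~\ref{cor:unweighted}}

The symmetric matrix $X=G^{-1/2}HG^{-1/2}$ has mean $I$, so
$\E[X^2]=I+\E[(X-I)^2]\succcurlyeq I$. Hence $\nu\ge1$ and $\tau\le1$.
Multiplying $\E[X^2]\preccurlyeq\nu I$ on both sides by $G^{1/2}$ gives
\eqref{eq:moment}, and \eqref{eq:tau} holds with equality. Apply
Theorem~\ref{thm:main} and iterate the expectations. \qed

\subsection{Proof of Theorems~\ref{thm:gs} and~\ref{thm:rk}}

Let $B=A$ for Gauss-Seidel and $B=I$ for Kaczmarz. In both cases
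\begin{align*}
 f(x)-f_*=\tfrac12\norm{x-x_*}_B^2,\qquad HBH=H,\qquad
 \mu=\lambda_{\min}(B^{1/2}GB^{1/2}) .
\end{align*}
The first two identities give
$f(x-Hg)=f(x)-g^\T Hg+\frac12g^\T HBHg=f(x)-\frac12g^\T Hg$ for
$g=\nabla f(x)$, which is \eqref{eq:descent}. The third shows that $G$ is
positive definite and that $\mu G^{-1}\preccurlyeq B$, which is \eqref{eq:sc}.
We have $\mu\le1$ because $B^{1/2}HB^{1/2}$ is an orthogonal projector, and
$\nu\le1/\mu$ because $\mu HG^{-1}H\preccurlyeq HBH=H$. So
Corollary~\ref{cor:unweighted} applies. Using $\mu G^{-1}\preccurlyeq B$ once
more to bound $V_0$,
\begin{align*}
 \big(\E[\norm{y_k-x_*}_B]\big)^2\le\E[\norm{y_k-x_*}_B^2]\le2\,\E[V_k]
 \le2(1-\tau)^kV_0\le2(1-\tau)^k\norm{x_0-x_*}_B^2 . \tag*{$\square$}
\end{align*}

\subsection{Proof of Proposition~\ref{prop:lower}}

The matrix $GA$ is similar to $A^{1/2}GA^{1/2}$, so $GAv=\mu v$ for some
$v\ne0$. Let $x_0=x_*+v$. Since $H_k$ is independent of $x_{k+1}$, taking
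expectations in \eqref{eq:acc} shows by induction that $\E[y_k]-x_*=a_kv$ and
$\E[z_k]-x_*=c_kv$, where $a_0=c_0=1$ and
\begin{align*}
 a_{k+1}=(1-\mu)\,\frac{a_k+\tau c_k}{1+\tau},\qquad c_{k+1}=(1-\tau)c_k .
\end{align*}
From $\nu\le1/\mu$ we get $\mu\le\tau\le1$, so a second induction gives
$a_k\ge c_k=(1-\tau)^k$. By Jensen's inequality,
$\E[\norm{y_k-x_*}_A]\ge a_k\norm{v}_A\ge(1-\tau)^k\norm{v}_A$. \qed

\section{Proofs for Random Coordinate Sampling (Section~\ref{sec:results:coordinates})}
\label{app:coordinates}

We prove Lemma~\ref{lem:nu} along the lines of~\cite{tu17}, but replace their
Schur complement lemma by the expansion of one square, as in the usual proof of
the Gauss-Markov theorem.

Let $D$ be the diagonal part of $A$, and let $R=\frac npSS^\T$. A given
coordinate is selected with probability $p/n$, and a given pair with probability
$\beta p/n$. Hence $\E[R]=I$ and $\E[RAR]=\frac np(\beta A+(1-\beta)D)$. Since
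$HAR=R$ and $HAH=H$,
\begin{align*}
 0\preccurlyeq\E\big[(R-HG^{-1})^\T A\,(R-HG^{-1})\big]
 =\frac np\big(\beta A+(1-\beta)D\big)-G^{-1}.
\end{align*}
The definition of $\kappa$ gives $S^\T DS\preccurlyeq\kappa S^\T AS$, and so
$HDH\preccurlyeq\kappa H$. Therefore
\begin{align*}
 HG^{-1}H\preccurlyeq\frac np\big(\beta+(1-\beta)\kappa\big)H .
\end{align*}
Taking expectations proves the upper bound, because $\nu$ is the least number
with $\E[HG^{-1}H]\preccurlyeq\nu G$. For the lower bound, $HAH=H$ and
$\Tr(AH)=p$ give
\begin{align*}
 n=\E[\Tr(HG^{-1})]=\Tr\big(A\,\E[HG^{-1}H]\big)\le\nu\,\Tr(AG)=\nu p .
 \tag*{$\square$}
\end{align*}

\end{document}
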